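# The Cost of Horizon Independence for the Gradient Norm: Adaptive Triple Momentum and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

On smooth strongly convex functions with condition number $\kappa$, a first-order method that knows its number $N$ of queries can reduce the squared gradient norm by a factor of order $\rho^{2N}$, where $\rho=1-1/\sqrt\kappa$. Vernimmen, Glineur, Goujaud and Taylor proved that the optimal nonadaptive method is unique and therefore has to know $N$. Their horizon-independent substitute, TMM-GG, loses a factor of order $\kappa$.

We determine the loss that is unavoidable. It is $\Theta(\kappa)$ for nonadaptive queries, whatever the output rule, and $\Theta(\sqrt\kappa)$ for arbitrary deterministic methods. The order $\sqrt\kappa$ is attained by a version of the Triple Momentum Method that halves its update when the gradient is large. The same run remains exactly minimax optimal at every horizon for the distance to the minimizer relative to the initial gradient norm. When the horizon is only known to be at most $W$, with $\kappa^{20}\le W\le e^{o(\sqrt\kappa)}$, the optimal factor is $(1/8+o(1))\sqrt\kappa$.

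## 1 Introduction

A first-order method is often stopped at a time that was not chosen in advance, so one would like a single run to be nearly optimal at every horizon. We study this question on the class $\mathcal F_{\mu,L}$ of $L$-smooth, $\mu$-strongly convex functions, and we write

$$\kappa:=\frac L\mu,\qquad q:=\frac1\kappa,\qquad s:=\sqrt q,\qquad \rho:=1-s .$$

Vernimmen, Glineur, Goujaud and Taylor [1] show that the answer depends on the criterion. Let $\hat x_N$ be the output after $N$ queries and $x_\star$ the minimizer. For the ratio $\|\hat x_N-x_\star\|^2/\|\nabla f(x_0)\|^2$, the minimax value is $(1+s)^2\rho^{2N}/(4\mu^2)$. A suitably initialized Triple Momentum Method (TMM) [2], called TMM-GD, attains it at all horizons at once [1, Theorem 4.6 and Remark 4.7].

The ratio $\|\nabla f(\hat x_N)\|^2/\|\nabla f(x_0)\|^2$ behaves differently. Among the methods

$$x_{k+1}=x_k-\frac1L\sum_{i=0}^kH_{k,i}\nabla f(x_i) \tag{1}$$

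with fixed coefficients, the only optimal one is ITEM-GG, the $H$-dual [4] of ITEM [3]. Consequently, no such method is optimal at two horizons $N_2>N_1\ge2$ [1, Theorem 5.4 and Corollary 5.5]. The guarantee of ITEM-GG is smaller than $4\rho^{2N}$, and the distance bound above shows that no deterministic method goes below $\rho^{2N}/4$. The best horizon-independent guarantee in [1] is that of TMM-GG, namely $\frac14(\sqrt\kappa+1)^2\rho^{2N}$ [1, Theorem 5.7].

The uniqueness theorem thus excludes exact optimality at all horizons. It does not say whether the loss must grow with $\kappa$, and it does not cover adaptive methods. We settle both points.

A *deterministic method* first queries $x_0$, and it observes $f$ and $\nabla f$ at each query. Its later queries and its outputs $\hat x_1,\hat x_2,\dots$ are arbitrary functions of the answers received so far. It may know $\mu$, $L$ and an upper bound $W\le\infty$ on the horizon. Its *anytime constant* is the smallest $C$ such that

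$$\|\nabla f(\hat x_N)\|^2\le C\rho^{2N}\|\nabla f(x_0)\|^2\qquad\text{for all } f\in\mathcal F_{\mu,L},\ \text{all } x_0 \text{ and all integers } 1\le N\le W .$$

Let $C_{\rm det}(\kappa,W)$ be the infimum of this constant over all deterministic methods. Let $C_{\rm na}(\kappa,W)$ be the infimum over those whose queries follow (1), the outputs remaining arbitrary. The ambient Hilbert space has dimension at least $3W+2$, which is only needed for the lower bounds.

**Theorem 1.1 (cost of horizon independence).** *Let $\kappa\ge400$.*

*(i) $C_{\rm det}(\kappa,W)\le8\sqrt\kappa$ for every $W\le\infty$, and $C_{\rm det}(\kappa,W)\ge\sqrt\kappa/8-2$ for every $W\ge\kappa^{20}$.*

*(ii) If $\kappa\to\infty$ with $W\ge\kappa^{20}$ and $\ln W=o(\sqrt\kappa)$, then*
$$C_{\rm det}(\kappa,W)=\bigl(\tfrac18+o(1)\bigr)\sqrt\kappa .$$
*Moreover, $C_{\rm det}(\kappa,\infty)\le(\frac14+o(1))\sqrt\kappa$.*

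*(iii) There is a finite $W_0(\kappa)$ such that $C_{\rm na}(\kappa,W)\ge\kappa/400$ for every $W\ge W_0(\kappa)$.*

The theorem collects four contributions.

1. **An adaptive variant of TMM-GD (Section 3.1).** The method TMM-H keeps the optimal distance guarantee of TMM-GD and has anytime constant at most $8\sqrt\kappa$. Its recurrence stores two vectors and one scalar, and it uses no function values.

2. **The leading constant (Section 3.2).** A second method converts unusually large gradients into spare queries and spends them on reducing the gradient. This gives the upper bounds in (ii).

3. **A lower bound for all deterministic methods (Sections 4.1–4.3).** Our resisting oracle gains whenever a method departs from TMM. A method with a moderate anytime constant must therefore imitate TMM for a long stretch, and such a stretch certifies no point with a very small gradient.

4. **Order-optimality of TMM-GG (Section 4.4).** If the queries are nonadaptive, an oscillation can be inserted into that stretch. Hence TMM-GG is optimal in its class up to an absolute factor, and adaptivity gains a factor of order $\sqrt\kappa$.

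**Table 1.** Bounds on the best constant in front of $\rho^{2N}$. The lower bounds for an unknown horizon assume that $W$ is large enough.

| Horizon | Queries | Lower bound | Upper bound |
|---|---|---|---|
| known | deterministic | $1/4$ [1] | $4$ [1] |
| unknown | nonadaptive | $\kappa/400$ (Thm. 4.5) | $(\sqrt\kappa+1)^2/4$ [1] |
| unknown | deterministic | $\sqrt\kappa/8-2$ (Thm. 4.4) | $(\frac14+o(1))\sqrt\kappa$ (Thm. 3.2) |
| unknown, $\ln W=o(\sqrt\kappa)$ | deterministic | $\sqrt\kappa/8-2$ (Thm. 4.4) | $(\frac18+o(1))\sqrt\kappa$ (Thm. 3.2) |

For $W=\infty$, we only locate the leading constant between $1/8$ and $1/4$. We have not optimized the exponent $20$ or the other numerical constants, and we do not treat randomized methods.

For smooth convex functions, OGM-G [7] is the unique optimal nonadaptive method for reducing the gradient from an initial function gap [8]. Vernimmen and Glineur [9] show that the last iterate of a horizon-independent nonadaptive method cannot be accelerated at every horizon. They also show that restarts recover the optimal order if earlier points may be returned. Our lower bounds hold for every output rule, so there is no such remedy here. At a known horizon, randomization improves on OGM-G by a constant factor [10], and adaptivity improves gradient descent without momentum by a polynomial factor [11].

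Our methods combine the potential of TMM-GD [1] with the averaging of quadratic models used in geometric descent [12, 13] and in Florea's versions of TMM with memory [14]. Section 3.2 also uses damped steps in the spirit of the robust momentum method [15], with a stake chosen as in coin betting [16]. The resisting oracle [17] starts from the chain constructions of [5, 6, 1], and it depends on the observed history as the lower bounds of [18] do.

## 2 Certificates and their updates

From now on, $\kappa\ge400$, so that $s\le1/20$. We divide $f$ by $L$ to have $L=1$, and we set $\nu:=q/(1-q)$.

### 2.1 Proximal coordinates

By conjugate duality, the functions of $\mathcal F_{q,1}$ are exactly the Moreau envelopes

$$f(x)=\min_\xi\Bigl\{\phi(\xi)+\tfrac12\|\xi-x\|^2\Bigr\} \tag{2}$$

of closed proper $\nu$-strongly convex functions $\phi$. The functions $f$ and $\phi$ have the same minimizer. The same coordinates are used in [4].

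For a query $x_i$, let $g_i:=\nabla f(x_i)$. The minimum in (2) is attained at $p_i:=x_i-g_i$, with $g_i\in\partial\phi(p_i)$ and $\phi_i:=\phi(p_i)=f(x_i)-\frac12\|g_i\|^2$. Define

$$\ell_i(\xi):=\phi_i+\langle g_i,\xi-p_i\rangle+\tfrac\nu2\|\xi-p_i\|^2,\qquad U_i(\xi):=\phi_i-\tfrac\nu2\|\xi-p_i\|^2 .$$

Strong convexity gives $\ell_i\le\phi$ and $U_i(x_\star)\ge\phi(x_\star)$.

### 2.2 Certificates

**Definition 2.1 (certificate).** A *certificate* is a pair $(U,\ell)$, where $U$ is a convex combination of the $U_i$ and $\ell$ is a convex combination of the $\ell_i$. Its *anchor* $\bar p$, *level* $\bar\phi$, *center* $z$ and *gap* $G$ are defined by

$$U(\xi)=\bar\phi-\tfrac\nu2\|\xi-\bar p\|^2,\qquad U(\xi)-\ell(\xi)=G-\nu\|\xi-z\|^2 .$$

Jensen's inequality for $\phi-\frac\nu2\|\cdot-\bar p\|^2$ gives $\phi(\bar p)\le\bar\phi$. Hence $U-\ell$ is nonnegative at $x_\star$ and at $\bar p$, that is,

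$$\nu\|z-x_\star\|^2\le G,\qquad \nu\|z-\bar p\|^2\le G. \tag{3}$$

The initial certificate $(U_0,\ell_0)$ has

$$\bar p=p_0,\qquad z=p_0-\frac{g_0}{2\nu},\qquad G=\frac{\|g_0\|^2}{4\nu}. \tag{4}$$

Averaging two certificates with weights $1-t$ and $t$ averages their anchors and their centers, and it gives the gap

$$(1-t)G+tG'-t(1-t)\nu\|z-z'\|^2 . \tag{5}$$

**Lemma 2.2 (one step).** *Take a certificate, a number $\sigma\in[\frac12,1]$ and a vector $\Delta$. With $\lambda:=2s\sigma-q$, query*
$$x_k=\bar p+\frac{(\lambda-q)(z-\bar p)+\Delta}{1-q},$$
*and let $v:=\nabla\ell_k(z)$ and $I:=\bar\phi-\ell_k(\bar p)\ge0$. The certificate $(U_k,(1-\lambda)\ell+\lambda\ell_k)$ has anchor $p_k$, center $z+\frac12\Delta-\frac{\sigma(1-q)}sv$ and gap*

$$(1-\lambda)(G-I)-(1-q)(1-\sigma^2)\|v\|^2+(1-s\sigma)\langle v,\Delta\rangle+\tfrac\nu4\|\Delta\|^2 . \tag{6}$$

*Proof.* Let $d:=z-\bar p$ and $r:=p_k-\bar p$. Inserting $g_k=v+\nu(r-d)$ into $x_k=p_k+g_k$ gives

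$$r=\lambda d+\Delta-(1-q)v. \tag{7}$$

The function $\ell_k-\frac\nu2\|\cdot-z\|^2$ is affine with gradient $v$. Its values at $\bar p$, $p_k$ and $z$ are $U(z)-I$, $U_k(z)$ and $\ell_k(z)$. Since $\ell(z)=U(z)-G$, the function $U_k-(1-\lambda)\ell-\lambda\ell_k$ takes at $z$ the value
$$(1-\lambda)(G-I)+\langle v,r-\lambda d\rangle .$$
Since $\nabla\ell(z)=\nabla U(z)=-\nu d$, its gradient at $z$ is $\nu(r-\lambda d)-\lambda v=\nu\Delta-2s\sigma v$. Its Hessian is $-2\nu$ times the identity, and completing the square gives the claim. ∎

We call the case $\sigma=1$, $\Delta=0$ a *TMM step*. It gives the gap $\rho^2(G-I)$, which restates the potential identity of [1, Lemma 4.3].

## 3 Adaptive variants of TMM-GD

### 3.1 TMM-H

The guarantee of a TMM step does not improve when $v$ is large. However, the center then moves far, so by (5) the average of the old and new certificates is better than both. Algorithm 1 takes this half step when it helps. With $t=1$ throughout, it is TMM-GD.

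**Algorithm 1 (TMM-H).**

1. Query $x_0$, and initialize $\bar p_1$, $z_1$ and $G_1$ by (4).
2. For $k=1,2,\dots$:
   - query $x_k:=\bar p_k+\frac{2s}{1+s}(z_k-\bar p_k)$, and set $p_k:=x_k-g_k$ and $v_k:=g_k+\nu(z_k-p_k)$;
   - set $t:=1$ if $(1-q)\|v_k\|^2\le2(1-\rho^2)G_k$, and $t:=\frac12$ otherwise;
   - set $\bar p_{k+1}:=(1-t)\bar p_k+tp_k$ and $z_{k+1}:=z_k-t\frac{1-q}sv_k$;
   - set $G_{k+1}:=(1-t+t\rho^2)G_k-t(1-t)(1-q)\|v_k\|^2$.
3. If stopped after $N$ queries, return $z_N$ and a query point $\hat x_N$ with the smallest gradient norm.

**Theorem 3.1 (rates of TMM-H).** *For every $f\in\mathcal F_{q,1}$ and every $N\ge1$,*
$$\|z_N-x_\star\|^2\le\frac{(1+s)^2}{4q^2}\rho^{2N}\|g_0\|^2,\qquad \|\nabla f(\hat x_N)\|^2\le8\sqrt\kappa\,\rho^{2N}\|g_0\|^2 .$$

*Proof.* By Lemma 2.2, (5) and induction, $\bar p_k$ and $z_k$ are the anchor and the center of a certificate with gap at most $G_k$. In particular, $G_k\ge0$. The choice of $t$ gives

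$$G_{k+1}=\min\Bigl\{\rho^2G_k,\ \tfrac{1+\rho^2}2G_k-\tfrac{1-q}4\|v_k\|^2\Bigr\}. \tag{8}$$

Since $1-q=\rho(1+s)$, we obtain $(1-q)G_k\le\frac{(1+s)^2}{4q}\rho^{2k}\|g_0\|^2$. The distance bound follows from (3).

Let $n:=\lceil1/(2s)\rceil$, so that $\rho^{-2n}\le\rho^{-2-1/s}\le3.1$. If $N\le n$, then $x_0$ satisfies the gradient bound. Otherwise, summing (8) over $N-n\le k<N$ shows that one of these indices has
$$(1-q)\|v_k\|^2\le\frac{4G_{N-n}}n\le8sG_{N-n}.$$
By (7), $g_k=(1-q)v_k-\nu\rho^2(z_k-\bar p_k)$. With (3) and $\rho^2\le1-q$, this yields
$$\|g_k\|^2\le(\sqrt{8s}+s)^2(1-q)G_{N-n}\le\frac{3.1\,(1+s)^2(\sqrt8+\sqrt s)^2}{4s}\,\rho^{2N}\|g_0\|^2 .$$
For $s\le1/20$, the last fraction is at most $8/s$. ∎

The first bound is the minimax value of [1]. The second one is smaller than the guarantee of TMM-GG for every $\kappa\ge900$.

### 3.2 The leading constant

**Theorem 3.2 (asymptotic upper bounds).** *As $\kappa\to\infty$, $C_{\rm det}(\kappa,W)\le(\frac14+o(1))\sqrt\kappa$ uniformly in $W\le\infty$. If $\ln W=o(\sqrt\kappa)$, then $C_{\rm det}(\kappa,W)\le(\frac18+o(1))\sqrt\kappa$.*

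The method repeats a short *search*. A search takes pairs of steps, each of which either certifies a small gradient or reduces the gap faster than TMM does. Once the search is enough queries ahead of TMM, it spends them on OGM-G.

**Lemma 3.3 (search).** *Let $0<\varepsilon\le1/10$, and let $\kappa$ be large enough in terms of $\varepsilon$. Consider the two cases*
$$\text{(a)}\quad b=\tfrac12,\quad c_0=e^{-\varepsilon^2/(10s)};\qquad\qquad\text{(b)}\quad b=1,\quad c_0=0 .$$
*In each case, there is a deterministic procedure that starts from any certificate, with gap $G^0$, and makes $k$ queries for some $1\le k\le\varepsilon/s$. It returns a certificate with gap at most $e^{c_0}\rho^{2k}G^0$ and a point $y$ with $\|\nabla f(y)\|^2\le(1+4\varepsilon)\,b\,s\,G^0$.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 3.2.* Fix $\varepsilon$ and run searches one after another, starting from (4). Use case (b) for the first claim and case (a) for the second. In case (a), $Wc_0\le\varepsilon$ for large $\kappa$. In both cases, a search that starts after $k\le W$ queries therefore has $G^0\le e^\varepsilon\rho^{2k-2}\|g_0\|^2/(4\nu)$.

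At horizon $N$, return the point $y$ of the last completed search. This search started after at least $N-2\varepsilon/s$ queries, so
$$\|\nabla f(y)\|^2\le\bigl(1+O(\varepsilon+s)\bigr)\frac{b\sqrt\kappa}4\,\rho^{2N}\|g_0\|^2 .$$
If no search is complete, then $\rho^{-2N}\le2$ and we return $x_0$. Let $\kappa\to\infty$ and then $\varepsilon\to0$. ∎

## 4 Lower bounds

### 4.1 A resisting oracle

Fix a deterministic method and take $x_0=0$. A *piece* is a quadratic function whose Hessian is $\nu$ times the identity. The oracle keeps a maximum $\Phi$ of finitely many pieces and answers with the envelope (2) of $\Phi$.

A piece $Q$ is *admissible* if $Q(p_i)\le\phi_i$ for all past queries. Replacing $\Phi$ by $\max(\Phi,Q)$ then changes no past answer, because $p_i$ still attains the minimum in (2), with the same value. The oracle also keeps an auxiliary piece $B$ and a number $G>0$ such that

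$$B=M+\tfrac\nu2\|\cdot-z\|^2\ \text{ is admissible},\qquad \Phi(z)\le M-G. \tag{9}$$

It answers the first query with a unit vector $g_0$ and $\phi_0=0$. It then takes $\Phi=\ell_0$, the values $z$ and $G$ of (4), and $M=U_0(z)$.

Given the next query, the oracle picks a *fresh* unit vector $e$, orthogonal to $z$, to the minimizers of all pieces and to all queries so far. This vector is also orthogonal to all past $p_i$ and $g_i$. Set
$$a:=\sqrt{\frac{sG}{1-q}},\qquad\eta:=\frac Ga,\qquad\text{so that}\qquad\nu\eta=sa,\quad(1-q)a=s\eta .$$
A *tilt* is an affine function $\Lambda$, with gradient in the span of the earlier fresh vectors, such that $B+\Lambda$ is admissible. The corresponding *move* adds the admissible piece
$$Q:=B+\Lambda+a\langle e,\cdot\rangle$$
to $\Phi$ and answers the query. Let $p$ be the resulting proximal point. The returned gradient is a convex combination of the gradients of the pieces active at $p$. We denote the weight of $Q$ by $\theta\in[0,1]$.

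**Lemma 4.1 (one move).** *Let $\lambda:=\Lambda(z)/G$. After the move, (9) holds with $z':=z-(1+\lambda)\eta e$,*
$$G':=G-s(1+\lambda)^2G+\min\bigl\{0,\ \Lambda(p)-\theta s(\rho-s\lambda)G\bigr\}, \tag{10}$$
*and $M':=G'+M-G+\frac s2(1+\lambda)^2G$.*

*Proof.* Write $h:=\frac\nu2\|z'-z\|^2=\frac s2(1+\lambda)^2G$. At $z'$, the new piece equals $M-G+h=M'-G'$, and the other pieces are at most this value.

For past queries, $U_i(z')=U_i(z)-h\ge M-h$. The optimality condition of (2) along $e$ gives $\langle e,p\rangle=-\theta s\eta$, and hence
$$Q(p)-\tfrac\nu2\|p-z'\|^2=M-h+\Lambda(p)-\theta s(\rho-s\lambda)G .$$
The number $M'$ is the smaller of $M-h$ and this value, so the new auxiliary piece is admissible. ∎

For $\Lambda=0$, (10) gives $G'=(\rho^2+(1-\theta)s\rho)G$. Lowering $M'$ and $G'$ by the same amount preserves (9). The *plain move* uses $\Lambda=0$ and lowers them until $G'=\rho^2G$.

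Fix $\delta>0$, and call a move *profitable* if (10) gives $G'\ge(1+\delta)\rho^2G$. The oracle makes a profitable move whenever one exists, and the plain move otherwise.

### 4.2 Rigidity

Suppose that, after $N$ queries, the last $n$ moves were plain. Renumber their queries $0,\dots,n-1$. The earlier queries receive negative indices, and the earlier pieces are called *old*. A subscript $k$ on $B,M,z,G$ refers to the state before move $k$, and a subscript $k$ on $e,a,\eta,Q,\theta$ refers to that move. Then $G_k=\rho^{2k}G_0$ and $z_n=z_0-\sum_t\eta_te_t$. Lemma 4.1 gives

$$G_n\ge\frac{\rho^{2N-2}}{4\nu}\ge\frac\kappa4\rho^{2N},\qquad Q_j(z_n)=B_0(z_n)-G_0=M_n-G_n\quad(0\le j<n). \tag{11}$$

A plain move lowers $B$ by $s\rho G$ at all earlier points $p_i$. Hence

$$\phi_i-Q_j(p_i)=\phi_i-B_j(p_i)\ge s\rho G_{j-1}\qquad(1\le j<n,\ i\le j-2). \tag{12}$$

Let $\Pi$ be the projection onto $\mathcal E:=\operatorname{span}\{e_0,\dots,e_{n-1}\}$, and let $u_i:=\Pi(p_i-z_n)$. For $i<n$, define

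$$v_i^\circ:=\rho a_ie_i-s\sum_{t>i}a_te_t,\qquad u_i^\circ:=\sum_{t\le i}\rho^{2(i-t)+1}\eta_te_t+\sum_{t>i}\eta_te_t, \tag{13}$$

where only terms with indices in $\{0,\dots,n-1\}$ are kept. Then $\nabla Q_j(z_n)=v_j^\circ$, and every old piece $Q$ has $\Pi\nabla Q(z_n)=v_{-1}^\circ=\nabla B_0(z_n)$. Moreover, $u_i=u_{-1}^\circ$ for $i<0$. The vectors $u_i^\circ$ describe the response of TMM to plain moves.

**Proposition 4.2 (rigidity).** *Let $n\ge1$, $0<\varepsilon\le1$, $\delta:=q^2\varepsilon^4/16$ and $W>n\lceil2\ln(4\kappa)/\delta\rceil$. If the method has anytime constant smaller than $\kappa$, then there is $N\le W$ such that the last $n$ moves are plain and*
$$\theta_i\ge1-\varepsilon,\qquad|\langle e_t,u_i-u_i^\circ\rangle|\le\varepsilon\eta_t\qquad(0\le i,t<n).$$

*Proof.* See Appendix B.1. ∎

### 4.3 Arbitrary deterministic methods

The next lemma describes what a history must contain in order to guarantee a small gradient at some point.

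**Lemma 4.3 (certified outputs).** *Let $\Phi=\max_jQ_j$ be a finite maximum of pieces, let $(p_i,\phi_i)$ be the answers of its envelope to finitely many queries, and set $D_{ij}:=\phi_i-Q_j(p_i)\ge0$. Let $z$ satisfy $U_i(z)\ge Q_j(z)$ for all $i,j$. Take a point $y$, and assume that some unit vector is orthogonal to $y$, to the $p_i$ and to the minimizers of the $Q_j$.*

*Suppose that $\|\nabla f(y)\|^2<T$ whenever $f$ is the envelope of $\max(\Phi,Q)$ for an admissible piece $Q$. Then there are probability vectors $\alpha$ and $\beta$ such that*

$$\sum_{i,j}\alpha_i\beta_jD_{ij}+\Bigl\|\sum_j\beta_j\nabla Q_j(z)\Bigr\|^2\le(1+s)T, \tag{14}$$
$$\sum_{i,j}\alpha_i\beta_j\bigl(U_i(z)-Q_j(z)\bigr)\le T/q. \tag{15}$$

*Proof.* See Appendix B.2. ∎

**Theorem 4.4 (deterministic methods).** *If $W\ge\kappa^{20}$, then $C_{\rm det}(\kappa,W)\ge\sqrt\kappa/8-2$.*

*Proof.* We may assume that the method has anytime constant smaller than $\kappa$. Take $n:=1+\lceil(\ln\kappa)/s\rceil$ and $\varepsilon:=q^4$. For $\kappa\ge400$,
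$$\rho^{n-1}\le q,\qquad\rho^{2n}\ge q^3,\qquad1+\sqrt n\le1/s,\qquad n\lceil32\kappa^{18}\ln(4\kappa)\rceil<\kappa^{20}.$$
Proposition 4.2 thus provides a horizon $N$. Let $T:=(\frac12-8s)sG_n$. The initial gradient has norm one, and $T\ge(\sqrt\kappa/8-2)\rho^{2N}$ by (11). It is therefore enough to show that the supposition of Lemma 4.3 fails for $y=\hat x_N$ and $z=z_n$. Assume that it holds, and take $\alpha$ and $\beta$ as in (14).

*The gradient term.* Let $S\le sG_n$ be the squared norm in (14). For $-1\le t<n$, let $b_t$ be the total weight that $\beta$ gives to the old pieces and to $Q_0,\dots,Q_t$. In particular, $b_{n-1}=1$. By (13),
$$S\ge\sum_{t=0}^{n-1}a_t^2(\rho b_t-b_{t-1})^2 .$$
We have $a_t=\rho^ta_0$ and $S\le\rho^{2n}a_0^2$, so the Cauchy–Schwarz inequality gives
$$b_0=\rho^{n-1}-\sum_{t=1}^{n-1}\rho^{t-1}(\rho b_t-b_{t-1})\le\rho^{n-1}(1+\sqrt n)\le s .$$
Next, $(\rho b_t-b_{t-1})^2=\rho\beta_t^2+s(b_{t-1}^2-\rho b_t^2)$ and $a_t^2\ge sG_n$. Let $w$ be the sum of the two largest weights among $\beta_1,\dots,\beta_{n-1}$. Summing over $t$, we obtain
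$$S\ge sG_n\Bigl(\rho\sum_{t=0}^{n-1}\beta_t^2-s\Bigr)\ge sG_n\Bigl(\frac{w^2}2-\frac{3s}2\Bigr).$$

*The slack term.* For $0\le j<i<n$, (11), (13) and Proposition 4.2 give
$$D_{ij}\ge(Q_i-Q_j)(p_i)=\langle v_i^\circ-v_j^\circ,u_i\rangle\ge(i-j)s\rho G_i-3\varepsilon G_0\ge(1-3s)sG_n .$$
Together with (12), this shows that $D_{ij}\ge(1-3s)sG_n$ for every query $i$ and every $j\in\{1,\dots,n-1\}\setminus\{i,i+1\}$. These indices $j$ carry a weight of at least $1-b_0-w$. The first sum in (14) is therefore at least $(1-w-4s)sG_n$.

Since $1-w+w^2/2\ge1/2$, the left-hand side of (14) is at least $(\frac12-\frac{11}2s)sG_n$. This exceeds $(1+s)T$, a contradiction. ∎

### 4.4 Nonadaptive queries

**Theorem 4.5 (nonadaptive queries).** *There is a finite $W_0(\kappa)$ such that $C_{\rm na}(\kappa,W)\ge\kappa/400$ for every $W\ge W_0(\kappa)$.*

*Proof.* See Appendix B.3. ∎

The proof uses the fact that a linear image of a trajectory of (1) is again a trajectory of the same method. We shrink the coordinates $e_t$ of the plain moves, which creates slack in the interpolation inequalities. This slack leaves room for an oscillation in new directions, whose squared gradients grow to the order $G_k$ instead of $sG_k$. TMM-H would react to such gradients with a half step, but fixed coefficients cannot.

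Theorems 3.1, 3.2, 4.4 and 4.5 together prove Theorem 1.1.

## A Proofs for Section 3

*Proof of Lemma 3.3.* The search keeps a credit $c$, initially equal to $c_0$, that never decreases. Until the search stops, its gap after $k$ queries satisfies

$$G\le e^{c_0-c}\rho^{2k}G^0 . \tag{16}$$

In particular, $G\le G^0$.

*Pairs of steps.* While $c<3ms$, where $m:=\lceil32/\varepsilon\rceil$, the search takes two steps of Lemma 2.2. We label them $1$ and $2$, and we set
$$\Gamma:=\tfrac14\|v_1+v_2\|^2+\tfrac12I_2,\qquad\text{where }I_2=\phi_1-\ell_2(p_1).$$
The pair *succeeds* if $\Gamma\le(1+3\varepsilon)bsG$, where $G$ is the gap before the pair.

In case (a), let $\zeta:=\min\{\varepsilon,c/(5s)\}$ and $\gamma:=2(1-\varepsilon)\zeta$. Both steps use $\sigma=1-\zeta$. The first uses $\Delta=0$, and the second uses $\Delta=-2\gamma v_1/(1-s\sigma)$. With $\pi:=\rho^2+2s\zeta$ and $\chi:=(1-q)\zeta(2-\zeta)$, formula (6) bounds the final gap by
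$$\pi^2G-\pi I_2-\Bigl(\pi\chi-\frac{\nu\gamma^2}{\rho^2}\Bigr)\|v_1\|^2-\chi\|v_2\|^2-2\gamma\langle v_1,v_2\rangle .$$
For large $\kappa$, both $\pi\chi-\nu\gamma^2/\rho^2$ and $\chi$ are at least $\gamma$, uniformly in $\zeta\le\varepsilon$. Also $\pi\ge2\gamma$ and $\pi^2\le\rho^4+4s\zeta$. The final gap $G'$ thus satisfies

$$G'\le\rho^4G+4\zeta\Bigl(sG-\frac{1-\varepsilon}b\,\Gamma\Bigr). \tag{17}$$

In case (b), both steps are TMM steps, and they give a gap of at most $\rho^4G-\rho^2I_2$. If the pair fails, we average the result with the certificate held before the pair, giving the latter the weight $\zeta:=\varepsilon/2$. The two centers differ by $\frac{1-q}s(v_1+v_2)$. Hence (5) and $1-\rho^4\le4s$ give (17) again, for large $\kappa$.

*Failed pairs.* Since $(1-\varepsilon)(1+3\varepsilon)\ge1+\varepsilon$, a failed pair has $G'\le\rho^4e^{-4\varepsilon s\zeta}G$. We add $4\varepsilon s\zeta$ to $c$, and (16) is preserved.

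In case (a), $c$ is multiplied by $1+\frac45\varepsilon\ge e^{3\varepsilon/4}$ until it reaches $5s\varepsilon$. From then on, and throughout case (b), it increases by at least $2\varepsilon^2s$ per pair. The pairs therefore use at most $\varepsilon/(3s)+O_\varepsilon(1)$ queries.

*A successful pair.* The search stops. We have $G'\le\rho^4e^{5s\zeta}G\le\rho^4e^cG$ in case (a), and $G'\le\rho^4G$ in case (b). By (16), the returned certificate has the required gap.

Let $\hat\ell:=\frac12(\ell_1+\ell_2)$ and $\hat g:=\nabla\hat\ell(p_1)$, and return $y:=p_1-\hat g$. With $g:=\nabla f(y)$ and $p:=y-g$, we have $p_1-p=g+\hat g$, so
$$\phi_1\ge\phi(p)+\langle g,p_1-p\rangle\ge\hat\ell(p_1)+\langle g-\hat g,p_1-p\rangle=\hat\ell(p_1)+\|g\|^2-\|\hat g\|^2 .$$
Thus $\|g\|^2\le\|\hat g\|^2+\frac12I_2$.

Let $z$ and $z'$ be the centers before and after the first step. By (3), $\|p_1-z'\|\le\sqrt{G/\nu}$ and $\|z-z'\|\le2\sqrt{G/\nu}$. Hence
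$$\Bigl\|\hat g-\frac{v_1+v_2}2\Bigr\|=\frac\nu2\|2p_1-z-z'\|\le2\sqrt{\nu G}.$$
It follows that $\|g\|\le\sqrt\Gamma+2\sqrt{\nu G}$. This gives the required gradient bound for large $\kappa$, since $\nu=o(s)$.

*Runs of OGM-G.* Once $c\ge3ms$, the search makes $m-1$ steps of OGM-G from the anchor $\bar p$ and also queries the last iterate $y$, for a total of $m$ queries. OGM-G has the form (1). On a convex $1$-smooth function $F$ with a minimizer, it guarantees [7]
$$\|\nabla F(y)\|^2\le\frac{4\,(F(\bar p)-\min F)}{m^2}.$$
Among the $m$ queries, let $j$ have the smallest $\phi_j$, and set $\Theta:=\bar\phi-\phi_j$. The envelope $F$ of $\max(\phi,\phi_j)$ gives the same $m$ answers as $f$. It satisfies $\min F=\phi_j$ and $F(\bar p)\le\bar\phi$. Hence $\|\nabla f(y)\|^2\le4\Theta/m^2$.

If $\Theta\le m^2sG^0/8$, the search returns $y$ and the unchanged certificate. Both claims hold, because $e^{-c}\le\rho^{2m}$.

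Otherwise, the search replaces $U$ by $U_j$ and runs OGM-G again. The first query of the run gives $\|\nabla f(\bar p)\|^2\le\Theta$. Since the coefficients are fixed and $\nabla f$ is $1$-Lipschitz, $r:=p_j-\bar p$ satisfies $\|r\|\le C_m\sqrt\Theta$ for a constant that depends only on $m$. For large $\kappa$, the new gap is therefore
$$G-\Theta+\nu\langle z-\bar p,r\rangle-\tfrac\nu4\|r\|^2\ \le\ G-\Theta+C_m\sqrt{\nu G\Theta}\ \le\ G-\frac\Theta2\ <\ G-\frac{m^2sG^0}{16}.$$
As $m\ge32$, this is at most $(1-2ms)G\le\rho^{2m}G$, so (16) is preserved. Gaps are nonnegative, so this case occurs at most $16/(m^2s)$ times. The runs thus use at most $\varepsilon/(2s)+m$ queries, and the whole search uses at most $\varepsilon/s$ for large $\kappa$. ∎

## B Proofs for Section 4

### B.1 Rigidity

*Proof of Proposition 4.2.* We may assume that $W$ is finite.

*There are few profitable moves.* After $W$ queries, take a fresh vector $e$ that is also orthogonal to $\hat x_W$, and let $R:=\sqrt{G/\nu}$. The admissible piece $B+\nu R\langle e,\cdot\rangle$ has its minimum $M-G/2$ at $z-Re$, where $\Phi\le M-G/2$. Adding this piece makes $z-Re$ the minimizer, so $\|\nabla f(\hat x_W)\|^2\ge q^2G/\nu$.

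If $J:=\lceil2\ln(4\kappa)/\delta\rceil$ moves were profitable, this would be at least $(1+\delta)^J\rho^{2W}/4\ge\kappa\rho^{2W}$, against the assumption. Fewer than $J$ of the $W-1\ge nJ$ moves are therefore profitable, and some $n$ consecutive moves are plain.

*The newest coordinate.* The tilt $\Lambda=0$ is not profitable at move $t$, so $1-\theta_t\le\delta/s\le\varepsilon$. Fix $t$, and let $Y(\xi):=\langle e_t,\xi-z_n\rangle/\eta_t$ and $Y_i:=Y(p_i)$. Then $Y_i=1$ for $i<t$, $Y_t=1-\theta_ts$, and $Y(z_k)=0$ for $k>t$. It remains to prove
$$|Y_k-\rho^{2(k-t)+1}|\le\varepsilon\qquad(t\le k<n).$$
This holds for $k=t$. Let $k>t$, and assume that it holds for smaller indices, so that $|Y_i|\le2$ for all $i<k$. Since $\rho^2+s\le1$, it suffices to show that $r:=|Y_k-\rho^2Y_{k-1}|$ is at most $s\varepsilon$.

*Testing a tilt.* Let $\tau:=\sqrt\delta=q\varepsilon^2/4$. At move $k$, consider
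$$\Lambda:=\pm\tau G_k\,(Y-Y_{k-1}),$$
with the sign of $Y_k-\rho^2Y_{k-1}$. This function vanishes at $p_{k-1}$, and it is at most $4\tau G_k\le sG_k$ at the earlier points. By (12), it is a tilt, and it has $|\lambda|\le2\tau$.

Let $p$ be the proximal point that this tilt would produce. Using $\theta\le1$ in (10) gives
$$G'\ge G_k\min\Bigl\{1-s(1+\lambda)^2,\ \ \rho^2\pm\tau\bigl(Y(p)-\rho^2Y_{k-1}\bigr)-s\lambda^2\Bigr\}.$$
The first entry is at least $1-\frac32s>(1+\delta)\rho^2$. Since the move is not profitable, $\pm(Y(p)-\rho^2Y_{k-1})\le2\tau$. With $r':=|Y(p)-Y_k|$, we obtain $r\le r'+2\tau$.

The points $p$ and $p_k$ minimize two $1$-strongly convex functions that differ pointwise by at most $|\Lambda|$. Adding the two quadratic growth inequalities gives
$$\|p-p_k\|^2\le|\Lambda(p)|+|\Lambda(p_k)| .$$
Since $\eta_t^2\ge G_k$ and $|Y_k-Y_{k-1}|\le r+4s$, it follows that $r'^2\le\tau(1+2r+r')$. Hence $r'\le\tau+\sqrt\tau(1+r)$ and $r\le3\tau+\sqrt\tau(1+r)$. As $\sqrt\tau\le1/5$, we conclude that $r\le2\sqrt\tau=s\varepsilon$. ∎

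### B.2 Certified outputs

*Proof of Lemma 4.3.* For a vector $g$, write $p:=y-g$ and
$$R_{ij}(g):=U_i(p)-Q_j(p)-\langle g,p_i-p\rangle .$$
If all $R_{ij}(g)\ge0$, then the piece $\Phi(p)+\langle g,\cdot-p\rangle+\frac\nu2\|\cdot-p\|^2$ is admissible, and adding it gives $\nabla f(y)=g$. Every such $g$ therefore lies in the open ball $\mathcal B:=\{\|g\|^2<T\}$. The gradient $g^0$ at $y$ of the envelope of $\Phi$ is one such vector.

The functions $A_{ij}(g):=R_{ij}(g)+(1+\nu)\|g\|^2$ are affine, and they are constant along the orthogonal unit vector of the statement. Suppose that a point of $\overline{\mathcal B}$ had $\min_{i,j}A_{ij}\ge(1+\nu)T$. Moving it along that vector would give a point of $\partial\mathcal B$ with all $R_{ij}\ge0$, which is impossible.

By the minimax theorem, some convex combination of the $A_{ij}$ is thus smaller than $(1+\nu)T$ on $\overline{\mathcal B}$. The same combination $\bar R$ of the $R_{ij}$ is negative on $\partial\mathcal B$. The convex set $\{\bar R\ge0\}$ contains $g^0$, so it lies in $\mathcal B$.

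Let $\alpha$ and $\beta$ be the marginals of this combination, and set
$$U:=\sum_i\alpha_iU_i,\qquad\hat Q:=\sum_j\beta_jQ_j,\qquad\bar p:=\sum_i\alpha_ip_i,\qquad\hat g:=\nabla\hat Q(\bar p).$$
Then $D:=U(\bar p)-\hat Q(\bar p)=\sum_{i,j}\alpha_i\beta_jD_{ij}$, and
$$\bar R(g)=D+\langle g-\hat g,p-\bar p\rangle-\nu\|p-\bar p\|^2 .$$
Let $r:=\frac{1+q}2(y-\bar p-\hat g)$ and $\vartheta:=\frac{1-q}{1+q}$. Completing the square shows that $\{\bar R\ge0\}$ is the ball with center $\hat g+r$ and squared radius $(1-q)D+\vartheta^2\|r\|^2$. Hence
$$\sqrt T\ge\vartheta\Bigl(\|\hat g+r\|+\sqrt{D+\|r\|^2}\Bigr)\ge\vartheta\sqrt{D+\|\hat g\|^2}.$$

Finally, with $d:=z-\bar p$,
$$0\le U(z)-\hat Q(z)=D-\langle\hat g,d\rangle-\nu\|d\|^2\le D+\frac{\|\hat g\|^2}{4\nu}\le\frac T{4\nu\vartheta^2},$$
which gives (15). The first inequality of this line also gives $\|\nabla\hat Q(z)\|^2=\|\hat g+\nu d\|^2\le\|\hat g\|^2+2\nu D$. Since $1+2\nu=1/\vartheta$, the left-hand side of (14) is at most $T/\vartheta^3\le(1+s)T$. ∎

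### B.3 Nonadaptive queries

*Proof of Theorem 4.5.* Consider a method with queries (1) and anytime constant smaller than $\kappa$. Fix $n$ with $\rho^{n/2}\le q$, and apply Proposition 4.2 with a small $\varepsilon$. We measure squared lengths and function values in units of $G_0$, so that $G_i=\rho^{2i}$. Below, $o(1)$ denotes errors that tend to zero with $\varepsilon$ at a rate depending only on $\kappa$ and $n$. The final choice of $\varepsilon$, and hence $W_0$, depends only on $\kappa$.

*The original data.* Add an index $n$ with $(p_n,g_n,\phi_n):=(z_n,0,M_n-G_n)$, $Q_n:=\ell_n$, $\theta_n:=1$ and $u_n=u_n^\circ=v_n^\circ=0$. Set
$$I_{ij}:=\phi_i-\ell_j(p_i),\qquad v_j:=\Pi\nabla\ell_j(z_n).$$
All $I_{ij}$ are nonnegative, using (9) when one index is $n$. For $0\le j<n$, the function $\ell_j$ is a convex combination of pieces of $\Phi$ with weight $\theta_j$ on $Q_j$. Hence $I_{ij}\ge\theta_j(\phi_i-Q_j(p_i))$ and $v_j=v_j^\circ+o(1)$. For $j<0$, we have $v_j=v_{-1}^\circ$.

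For weights $\omega_0,\dots,\omega_{n-1}$, let $\Omega e_t:=\omega_te_t$ and $J^\omega_{ij}:=\langle v_i^\circ-v_j^\circ,\Omega u_i^\circ\rangle$. Read negative indices as $-1$, and put $\omega_{-1}=\omega_n=0$. For $i<n$, (13) gives

$$J_{ij}^\omega=\begin{cases}\omega_iG_{i+1}-s\sum_{i<t<j}\omega_tG_t-\omega_jG_j,&i<j,\\[3pt]\rho G_i\sum_{t=j}^{i-1}(\omega_{t+1}-\rho\omega_t),&j<i.\end{cases} \tag{18}$$

Write $J^1$ for unit weights. We have $\phi_i\ge Q_i(p_i)$ for $i\ge0$, and $\phi_i\ge B_0(p_i)$ for $i<0$. With (11), this gives

$$I_{ij}\ge J^1_{ij}+\mathbf 1_{i<0}-o(1)\qquad(i<n,\ 0\le j\le n). \tag{19}$$

*The oscillation.* Take further fresh orthonormal vectors $e'_0,\dots,e'_{n-1}$, spanning a space $\mathcal E'$. For $0\le t<n$, set
$$\omega_t:=\frac{3+\rho^{t+1}}8,\qquad\chi_t:=\frac{1-\rho^{t+1}}{32},\qquad w_t:=\sqrt{(1-q)\chi_tG_t}\;e'_t,$$
and let $\chi_t=0$ and $w_t=0$ for $t<0$. Define $u'_n=v'_n=0$ and, for $i<n$,
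$$u'_i:=w_i+\rho w_{i-1},\qquad(1-q)v'_i:=-w_i+(\rho+\rho^2)w_{i-1}-\rho^3w_{i-2}.$$

The two sequences $(u'_i,v'_i)$ and $(u_i^\circ-u_{-1}^\circ,\,v_i^\circ-v_{-1}^\circ)$ vanish for $i<0$. Substitution shows that both satisfy the recurrence of TMM,
$$u_i-(\rho+\rho^2)u_{i-1}+\rho^3u_{i-2}+(1-q)(v_i+\rho v_{i-1})=0\qquad(i<n).$$
The vectors $v_i^\circ-v_{-1}^\circ=a_ie_i+s\sum_{t<i}a_te_t$, for $0\le i<n$, form a basis of $\mathcal E$. Let $A:\mathcal E\to\mathcal E'$ be the linear map that sends them to the $v'_i$. By the recurrence, $A$ also sends $u_i^\circ-u_{-1}^\circ$ to $u'_i$.

For $0\le i<n$, we have $\chi_i-\chi_{i-1}=s\rho^i/32$ and
$$h_i:=\langle v'_i,u'_i\rangle=\Bigl(\rho\chi_{i-1}-\frac{s\rho^i}{32}\Bigr)G_i,\qquad\|u'_i\|^2\le\frac{G_i}{16}.$$
If $i+1<n$, then $\langle v'_{i+1},u'_i\rangle=h_i+(1+\rho+\rho^2)s\rho^iG_i/32$. Every other $j\ne i$ has $\langle v'_j,u'_i\rangle\le0$. Therefore

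$$J'_{ij}:=\langle v'_i-v'_j,u'_i\rangle\ge-\tfrac3{32}s\rho^iG_i\qquad(0\le i<n), \tag{20}$$

while $J'_{ij}=0$ for $i<0$.

*The modified data.* For $i<n$, obtain $\tilde p_i$ and $\tilde g_i$ from $p_i$ and $g_i$ by the linear map
$$\xi\mapsto\xi-\Pi\xi+\Omega^{1/2}\Pi\xi+A\Pi\xi .$$
Set $\tilde p_n:=z_n-\Pi z_n+\Omega^{1/2}\Pi z_n$ and $\tilde g_n:=0$. Let $\tilde u_i$ and $\tilde v_i$ be the components in $\mathcal E\oplus\mathcal E'$ of $\tilde p_i-\tilde p_n$ and of $\tilde g_i+\nu(\tilde p_n-\tilde p_i)$. Since $\Pi p_i=u_i-u_{-1}^\circ$ and $\Pi(g_i-\nu p_i)=v_i-v_{-1}^\circ$,
$$\tilde u_i=\Omega^{1/2}u_i^\circ+u'_i+o(1),\qquad\tilde v_i=\Omega^{1/2}v_i^\circ+v'_i+o(1),$$
with no error for $i<0$ and for $i=n$. Choose the values $\tilde\phi_i$ so that
$$\tilde U_i(\tilde p_n)=U_i(z_n)-\langle v_i,u_i\rangle+\langle\tilde v_i,\tilde u_i\rangle+\tfrac12\mathbf 1_{i\ge0}.$$

We have $I_{ij}=U_i(z_n)-U_j(z_n)-\langle\nabla\ell_j(z_n),p_i-p_j\rangle$, and the components orthogonal to $\mathcal E\oplus\mathcal E'$ are unchanged. Hence
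$$\tilde I_{ij}=I_{ij}-\langle v_i-v_j,u_i\rangle+\langle\tilde v_i-\tilde v_j,\tilde u_i\rangle+\tfrac12(\mathbf 1_{i\ge0}-\mathbf 1_{j\ge0}).$$
In particular, $\tilde I_{ij}\ge I_{ij}\ge0$ if $i,j<0$ or if $i=n$. In all cases, $\tilde I_{ij}=K_{ij}+J'_{ij}+o(1)$, where
$$K_{ij}:=I_{ij}-J^1_{ij}+J^\omega_{ij}+\tfrac12(\mathbf 1_{i\ge0}-\mathbf 1_{j\ge0}).$$

*Interpolation.* The weights $\omega_0,\dots,\omega_{n-1}$ decrease, and $s\sum_{i<t<j}G_t+G_j\le G_{i+1}$. Up to $o(1)$, (18) and (19) therefore give the following bounds.

- If $i<0\le j<n$, then $K_{ij}\ge\frac12-\omega_0=\frac s8$.
- If $0\le i<j<n$, then $K_{ij}\ge(\omega_i-\omega_{i+1})G_{i+1}=\frac s8\rho^{i+3}G_i$.
- If $0\le j<i<n$, then $K_{ij}\ge\frac38s\rho G_i$, because $\omega_{t+1}-\rho\omega_t=\frac38s$.
- If $i<j=n$, then $K_{in}\ge0.16\,G_{\max(i,0)}$, because $s\sum_{t>i}G_t\le G_{i+1}/(2-s)$.

In the remaining case $j<0\le i<n$, we use $I_{ij}\ge0$, (18) and $\rho^{-2i-1}\ge1+(2i+1)s$ to get
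$$K_{ij}\ge\tfrac12-\rho^{2i+1}\bigl(\tfrac12+\tfrac s8+\tfrac58si\bigr)\ge\tfrac38s\rho G_i .$$
Since $\rho^3>3/4$, these bounds strictly outweigh (20). For small $\varepsilon$, all $\tilde I_{ij}$ are thus nonnegative. Moreover,

$$\tilde I_{in}\ge\tfrac18G_{\max(i,0)}\quad(i<n),\qquad\tilde I_{ij}\ge J'_{ij}-o(1)\quad(0\le i<n). \tag{21}$$

The envelope of $\tilde\Phi:=\max_{j<n}\tilde\ell_j$ therefore returns $\tilde g_i$ at the point $\tilde p_i+\tilde g_i$, for every $i<n$. By linearity of (1), these points are the queries of the method on this envelope. The initial gradient is unchanged.

*The output.* Suppose that the output after these queries satisfies the supposition of Lemma 4.3 for $\tilde\Phi$, with $T:=G_n/100$. Take $z=\tilde p_n$, for which $\tilde U_i(z)-\tilde\ell_j(z)=\tilde I_{in}+\tilde I_{nj}\ge0$. By (15) and (21), the indices $i<n/2$ have a total weight of at most $8T/(q\rho^n)\le q$ under $\alpha$.

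Let $\bar v:=\sum_j\beta_jv'_j$. For $n/2\le i<n$, we have $\rho^i\le q$, and (21) gives
$$\begin{aligned}\sum_j\beta_j\tilde I_{ij}+\Bigl\|\sum_j\beta_j\nabla\tilde\ell_j(z)\Bigr\|^2&\ge h_i-\langle\bar v,u'_i\rangle+\|\bar v\|^2-o(1)\\&\ge h_i-\tfrac14\|u'_i\|^2-o(1)\ \ge\ \frac{G_n}{72}-o(1).\end{aligned}$$
For the other indices $i$, the left-hand side is nonnegative. Averaging with $\alpha$ bounds the left-hand side of (14) from below by $(1-q)G_n/72-o(1)$. For small $\varepsilon$, this exceeds $(1+s)T$, a contradiction.

Some function consistent with the answers therefore has $\|\nabla f(\hat x_N)\|^2\ge G_n/100$. In the original units, (11) shows that this is at least $\kappa\rho^{2N}/400$ times the squared norm of the initial gradient. ∎
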